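\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Hs}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\sP}{\mathsf P}
\newcommand{\sK}{\mathsf K}

\title{Horizon-Free Step Sizes and Full-Range Optimality for Asynchronous
Categorical Distributional Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove last-iterate bounds for discounted categorical TD (CTD), multivariate
signed-categorical TD (MTD), and scalar TD, under i.i.d.\ and Markovian sampling,
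with a step-size condition that does not involve the discount factor. For CTD,
Cram\'er error $\varepsilon$ is reached with probability $1-\delta$ after
$O(\mu_{\min}^{-1}(1-\gamma)^{-2}\varepsilon^{-2}\log\frac{3}{\delta\mu_{\min}})+\tilde O(h_Q)$
transitions of one trajectory, where $h_Q$ is a hitting time. This holds for every
$\varepsilon$ up to the diameter of the set of return laws. It removes the term
$\mu_{\min}^{-1}(1-\gamma)^{-5/2}\varepsilon^{-1}$ from the bound of Kaya and
Hashemi, and at high confidence its first term is minimax optimal up to a constant.
For scalar on-policy TD, it extends Peng's Markovian rate from $\varepsilon\le1$ to
$\varepsilon\le(1-\gamma)^{-1}$. The lower-order terms of MTD disappear as well,
with a small change of step size on self-transitions when the data are Markovian
and the kernel exponent is below one. The proof shows that TD along a trajectory
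concentrates, at the i.i.d.\ rate, around the fixed point of a model whose
self-transitions have been slightly thinned.
\end{abstract}

\section{Introduction}
Categorical temporal-difference methods learn the law of the return on a fixed set
of atoms, updating one state per observed transition
\citep{bellemare2017,rowland2018,wiltzer2024}. \citet{kaya2026} proved
high-probability bounds for the scalar method (CTD) and the multivariate signed
method (MTD), and showed that the leading terms are minimax optimal up to
logarithms. They left the lower-order terms open. These terms can dominate: their
Markovian CTD bound has order $(1-\gamma)^{-5/2}$ at Cram\'er accuracy
$\varepsilon=1$, against a lower bound of $(1-\gamma)^{-2}$. The gap has two causes.
Their theorem requires a step size $\alpha=O(1-\gamma)$, and its Markovian error
contains a bias proportional to $\alpha/(1-\gamma)$. We remove both.

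The argument has three steps. First, reading the data backward represents the last
iterate through a particle that accepts some of the observed transitions. We show
that the accepted transitions form a Markov chain that preserves the stationary flow
of the original chain exactly, except on self-transitions. Second, an entropy
argument shows that such a flow-preserving perturbation costs $\log(1/\mu_{\min})$
over the whole life of the particle, in place of a factor of the horizon. Third,
exponential supermartingales turn these bounds in expectation into bounds with the
confidence dependence of an average of $1/\alpha$ independent samples.

\noindent\textbf{Related work.} The closest results are Theorem~2.1 of
\citet{kaya2026} and the scalar analysis of \citet{peng2026} on which its Markovian
part is based. The latter gives the rate
$\tilde O(\mu_{\min}^{-1}(1-\gamma)^{-3}\varepsilon^{-2}+h_Q)$ for
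$\varepsilon\le1$, with three logarithms in the first term. It also covers
off-policy data, which we do not. We take from \citet{peng2026} the reverse-time
weights, the particle representation, the anchored Poisson solution, and the
compensation of variances and hitting times. We take from \citet{kaya2026} the
domination of operator weights by scalar ones and the Hilbert-space form of the
total-variance argument \citep{azar2013}. For synchronous scalar TD,
\citet{li2024} proved near-optimality for $\varepsilon\le1$, and
\citet[Theorem~4.1]{chen2026} extended it to all accuracies. That setting has no
Markovian bias. \citet{huo2022} showed that Markovian linear stochastic
approximation generally has a bias of order $\alpha$, and our concern is how its
coefficient depends on the horizon. Other near-optimal distributional guarantees use
independent samples, data dropping, or variance reduction
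\citep{rowland2024,peng2025}.

\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove a Bernstein-type bound for CTD, MTD, and scalar TD under both sampling
models, for all step sizes below an inverse logarithm (Theorem~\ref{thm:main}).
\item We show that the only part of the Markovian bias that can exceed the noise
level comes from self-transitions. We bound it sharply within the class of affine
recursions and give a step-size rule that cancels it.
\item We obtain sample complexities over the full accuracy range that consist only of
the minimax term, with a single logarithm, and the hitting time
(Corollary~\ref{cor:rates}).
\end{enumerate}

\section{Discounted categorical policy evaluation}\label{sec:setup}
Fix a finite Markov decision process with state space $\X$, deterministic rewards
$R(s,a)\in[0,1]^d$, discount factor $\gamma\in(0,1)$, and a policy $\pi$. A
\emph{sample} is a triple $y=(s,a,s')$ with $q(y):=\pi(a\mid s)P(s'\mid s,a)>0$. We
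write $y^-:=s$ and $y^+:=s'$, and call $y$ a \emph{loop} if $y^-=y^+$ and a
\emph{move} otherwise. For functions $\chi$ of samples and $f$ of states, set
\[
q\chi(s):=\sum_{y^-=s}q(y)\chi(y),\qquad f^\pm(y):=f(y^\pm),\qquad Qf:=qf^+ .
\]
Hilbert norms are written $|\cdot|$, and $\|\cdot\|$ is their maximum over states or
samples.

Under i.i.d.\ sampling, the data $y_0,y_1,\dots$ are independent with law
$\rho(y^-)q(y)$, and we set $\nu:=\rho$ and $h_Q:=0$. Under Markovian sampling,
$y_t=(S_t,A_t,S_{t+1})$ follows $\pi$, the matrix $Q$ is irreducible and possibly
periodic, and $\nu:=\mu$ is its stationary law. Then $h_Q$ is the largest expected
hitting time between two states for the reversed kernel
$\hat Q(x,u):=\mu(u)Q(u,x)/\mu(x)$. In both models $\nu_{\min}:=\min_s\nu(s)>0$.

Each state carries a separable real Hilbert space $\Hs_s$. Each sample carries an
affine target $T_y:\Hs_{y^+}\to\Hs_{y^-}$ whose linear part $L_y$ has norm at most
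$\beta\in(0,1)$. We write $H:=(1-\beta)^{-1}$. On observing $y=y_t$, the recursion
changes only the block $y^-$:
\begin{equation}\label{eq:rec}
U_{t+1}(y^-)=(1-\alpha_y)U_t(y^-)+\alpha_yT_yU_t(y^+).
\end{equation}
Let $U^*$ be the unique solution of $U^*(s)=\sum_{y^-=s}q(y)T_yU^*(y^+)$. The noise,
its size, and its discounted total variance are
\begin{equation}\label{eq:noise}
\xi(y):=T_yU^*(y^+)-U^*(y^-),\qquad b:=\|\xi\|,\qquad\sigma^2:=q|\xi|^2,\qquad
V:=\|(I-\beta^2Q)^{-1}\sigma^2\|.
\end{equation}

\subsection{Discounted CTD, MTD, and scalar TD}\label{sec:methods}
Let $\psi$ be a continuous map from $\R^d$ to a Hilbert space such that
$|\psi(x)-\psi(x')|^2$ is shift invariant and homogeneous of degree $c\in(0,2]$.
Embed a law by $\psi(\eta):=\int\psi\,d\eta$. For a finitely supported signed measure
$\varsigma$ of mass zero,
$|\int\psi\,d\varsigma|^2=-\frac12\iint|\psi(x)-\psi(x')|^2\,d\varsigma\,d\varsigma$.
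Hence the pushforward by $z\mapsto R(s,a)+\gamma z$ acts on the closed affine hull of
$\psi(\R^d)$ as an affine map $\tilde T_y$ that multiplies distances by
$\beta:=\gamma^{c/2}$. Given finite sets of atoms $\Theta(s)$, let $\Pi_s$ be the
orthogonal projection onto the affine hull of $\psi(\Theta(s))$. After choosing an
origin in each hull, the targets $T_y:=\Pi_{y^-}\tilde T_y$ fit \eqref{eq:rec}.

CTD is the case $d=c=1$ with $\psi(x)=\one_{[x,\infty)}-\one_{[0,\infty)}\in L^2(\R)$.
The distance is then the Cram\'er distance, and $\Pi_s$ is the usual categorical
projection \citep{rowland2018}. MTD takes for $\psi$ the feature map of its kernel,
so the distance is the maximum mean discrepancy (MMD) \citep{wiltzer2024}. Scalar TD
is the case $\psi(x)=x$ and $c=2$, with no projection.

\subsection{Finite-iteration guarantees}
We consider three cases.
\begin{itemize}
\item[(I)] I.i.d.\ sampling with $\alpha_y=\alpha$.
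\item[(M)] Markovian sampling with $\alpha_y=\alpha$.
\item[(B)] Markovian sampling with \emph{balanced} steps: $\alpha_y=\alpha$ on loops
and $\alpha_y=\alpha/(1+\alpha)$ on moves.
\end{itemize}
Cases (I) and (M) are the standard algorithms. In case (M), define the
\emph{thinned} model
\begin{equation}\label{eq:thin}
\bar q(y):=\frac{q(y)\,(1-\alpha\one\{y\text{ is a loop}\})}{1-\alpha Q(y^-,y^-)} .
\end{equation}
In cases (I) and (B), set $\bar q:=q$. Let $\bar Q,\bar U,\bar\xi,\bar b,\bar V$ be
the quantities $Q,U^*,\xi,b,V$ computed with $\bar q$ in place of $q$.

\begin{theorem}[Discounted CTD, MTD, and scalar TD]\label{thm:main}
There is a universal constant $C$ with the following property. Let $\delta\in(0,1)$.
Let $\ell:=\log(3|\X|/\delta)$ in case \textup{(I)} and
$\ell:=\log(3/(\delta\mu_{\min}))$ otherwise. Suppose that $K\ge1$ and $T$ are
integers and that
\begin{equation}\label{eq:cond}
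0<\alpha\le\frac1{100\,\ell},\qquad
T\ge C\Bigl(\frac{KH}{\alpha\nu_{\min}}+(K+\ell)h_Q\Bigr).
\end{equation}
Then, for every deterministic $U_0$ and every law of the initial state, with
probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|U_T-\bar U\|\le2^{-K}\|U_0-\bar U\|+C\bigl(\sqrt{\alpha\ell\bar V}+\alpha\ell\bar b\bigr).
\end{equation}
In cases \textup{(I)} and \textup{(B)}, and in case \textup{(M)} without loops,
$(\bar U,\bar V,\bar b)=(U^*,V,b)$. In case \textup{(M)} in general, on the same event,
\begin{equation}\label{eq:mainM}
\|U_T-U^*\|\le2^{-K}\|U_0-U^*\|+C\bigl(\sqrt{\alpha\ell V}+\alpha\ell b+\alpha\sqrt{HV}\bigr).
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
A particle reads the data backward. When it meets a sample $y$ leaving its current
state, it jumps to $y^+$ with probability $\alpha_y$. The accepted samples form a
Markov chain that differs from the $\bar q$-chain by $O(\alpha)$ per step and has the
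same invariant law (Lemma~\ref{lem:flow}). It can therefore create bias only by
dissipating entropy, of which it has at most $\ell$ (Lemma~\ref{lem:entropy}). The
rest of the noise is a martingale whose variance is an occupation sum of the particle,
and Lemma~\ref{lem:occ} bounds such sums with high probability.
Appendices~\ref{app:common}--\ref{app:analysis} contain the complete proof.
\end{proof}

\noindent\textbf{Interpretation.} Under i.i.d.\ sampling, Theorem~2.1 of
\citet{kaya2026} has the noise level of \eqref{eq:main} but requires
$\alpha=O(1/(H\ell))$, so the admissible range grows by a factor of $H$. Under
Markovian sampling, that theorem requires $\alpha\le1/H$, and its noise level has order
\[
\ell\sqrt{\alpha(V+b^2)}+\alpha\ell b+\alpha Hb .
\]
For $\alpha\le1/H$, the last term of \eqref{eq:mainM} is at most $\sqrt{\alpha V}$, so
our level is $\sqrt{\alpha\ell V}+\alpha\ell b$, as for independent data. Their
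transient $(K+\ell)H/(\alpha\mu_{\min})$ also loses its $\ell$. The only step sizes
they allow and we do not have $\alpha\ell>1/100$, where their bound is already at
least a constant multiple of $b$.

We now measure the error to the true return law $\eta^\pi$. Let
$\bar H:=(1-\gamma)^{-1}$, so that $H\le2\bar H/c$, and let
$\mathcal B:=[0,\bar H]^d$. Define
\[
D:=\sup_{x,x'\in\mathcal B}|\psi(x)-\psi(x')|,\qquad
h_\Theta:=\max_s\sup_{x\in\mathcal B}\min_{\theta\in\Theta(s)}|\psi(x)-\psi(\theta)|^2,
\]
with $h_\Theta:=0$ for scalar TD. Thus $D^2$ equals $\bar H$ for CTD, $\bar H^2$ for
scalar TD, and a kernel constant times $\bar H^c$ for MTD. Accuracy $D$ needs no data,
so $(0,D]$ is the full range.

\begin{corollary}[Sample complexity]\label{cor:rates}
Consider case \textup{(I)}, case \textup{(B)}, or case \textup{(M)} with $c\ge1$. Let
$\varepsilon\in(0,D]$, $J:=\lceil\log_2(4D/\varepsilon)\rceil$, and
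$h_\Theta\le\varepsilon^2(1-\gamma^c)/4$. Let $U_0(s)=\Pi_s\psi(\eta_0(s))$ for
probability laws $\eta_0(s)$ on $\mathcal B$. There are universal constants $C,C'$
such that $\|U_T-\psi(\eta^\pi)\|\le\varepsilon$ with probability at least $1-\delta$
in each of the following situations.
\begin{enumerate}
\item The step size is $\alpha=\varepsilon^2/(C'D^2\ell)$, and
$T\ge C\bigl(HD^2\ell J/(\nu_{\min}\varepsilon^2)+(\ell+J)h_Q\bigr)$.
\item The step size follows the deterministic $J$-stage schedule of
Appendix~\ref{app:cons}, whose total length satisfies
\begin{equation}\label{eq:rate}
T\le C\Bigl(\frac{HD^2\ell}{\nu_{\min}\varepsilon^2}+J(\ell+J)h_Q\Bigr).
\end{equation}
\end{enumerate}
\end{corollary}

The grid condition is the one used by \citet{kaya2026}. Since
$W_1\le\bar H^{1/2}\times(\text{Cram\'er distance})$ for laws on $[0,\bar H]$, CTD
with atoms in this interval also reaches every $1$-Wasserstein accuracy
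$\varepsilon\le\bar H$ with first term $O(\bar H^3\ell/(\nu_{\min}\varepsilon^2))$,
under the grid condition for $\varepsilon/\bar H^{1/2}$. Table~\ref{tab} lists the
earlier bounds. The statistical part of the Markovian CTD bound improves by
$\bar H^{1/2}$ at $\varepsilon=1$, and that of both MTD bounds improves by $\bar H$
when $\varepsilon$ is a constant fraction of $D$.

\begin{table}[t]
\centering\small
\caption{Sufficient numbers of transitions, omitting kernel constants. In the last row,
Markovian MTD with $c<1$ uses balanced steps. Recall that $h_Q=0$ for i.i.d.\ data.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Method and sampling & Range & Transitions\\
\midrule
\citet{chen2026} & TD, synchronous & full & $\tilde O(|\X|\bar H^3\varepsilon^{-2})$\\
\citet{peng2026} & TD, Markovian & $\varepsilon\le1$ &
 $\tilde O(\mu_{\min}^{-1}\bar H^3\varepsilon^{-2}+h_Q)$\\
\citet{kaya2026} & CTD, i.i.d. & $\varepsilon\le1$ &
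 $\tilde O(\rho_{\min}^{-1}\bar H^2\varepsilon^{-2})$\\
 & CTD, Markovian & $\varepsilon\le1$ &
 $\tilde O(\mu_{\min}^{-1}[\bar H^2\varepsilon^{-2}+\bar H^{5/2}\varepsilon^{-1}]+h_Q)$\\
 & MTD, i.i.d. & full &
 $\tilde O(\rho_{\min}^{-1}[\bar H^{1+c}\varepsilon^{-2}+\bar H^2])$\\
 & MTD, Markovian & full &
 $\tilde O(\mu_{\min}^{-1}[\bar H^{1+c}\varepsilon^{-2}+\bar H^{2+c/2}\varepsilon^{-1}]+h_Q)$\\
\midrule
This work & TD, both & full & $O(\nu_{\min}^{-1}\bar H^3\varepsilon^{-2}\ell)+\tilde O(h_Q)$\\
 & CTD, both & full & $O(\nu_{\min}^{-1}\bar H^2\varepsilon^{-2}\ell)+\tilde O(h_Q)$\\
 & MTD, both & full & $O(\nu_{\min}^{-1}\bar H^{1+c}\varepsilon^{-2}\ell)+\tilde O(h_Q)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower bounds}
Theorem~4.1 of \citet{kaya2026} states the following for the Cram\'er distance. Let
$\gamma\ge1/2$, $\delta<1/4$, $\underline\nu\le1/8$, $\varepsilon\le D/96$, and
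$\hat h\ge\bar H/\underline\nu$. An estimator that has error at most $\varepsilon$
with probability $1-\delta$ on all models with $\nu_{\min}\ge\underline\nu$ and
$h_Q\le\hat h$ needs
\[
T\ge\frac{\bar HD^2\log(1/(4\delta))}{27648\,\underline\nu\,\varepsilon^2},
\qquad\text{and, under Markovian sampling, }T>\hat h/2 .
\]
The same holds in MMD with $D$ multiplied by a kernel constant. If
$\delta\le\underline\nu$, then $\ell\le\log(3/\delta^2)\le8\log(1/(4\delta))$. In this
range, \eqref{eq:rate} is therefore minimax optimal up to a constant under i.i.d.\
sampling. Under Markovian sampling, only the logarithms multiplying $h_Q$ are
unmatched. For larger $\delta$, the bounds agree up to logarithms.

The last term of \eqref{eq:mainM} cannot be improved for general affine targets.

\begin{proposition}[The loop term is attained]\label{prop:loop}
For each $\beta\in[2/3,1)$ there is a two-state instance of case \textup{(M)} with
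$\mu_{\min}=1/2$, $b\le1$, and $V\in[1/8,1/4]$ with the following property. If
$\alpha\le\min\{H^{-1/2},1/(100\ell)\}$, then for every sufficiently large $T$, with
probability at least $1-\delta$,
$\|U_T-U^*\|\ge\alpha\sqrt H/12-C\sqrt{\alpha\ell}$.
\end{proposition}

The proof is in Appendix~\ref{app:cons}. The instance is not a categorical one, and we
do not claim that balanced steps are necessary for MTD with $c<1$.

\section{Conclusion}
Standard CTD, scalar TD, and MTD with $c\ge1$ attain the minimax rate at every
accuracy under both sampling models. For $c<1$, the same is true with i.i.d.\ data or
balanced steps. Our argument uses the stationary flow of the evaluated policy, so it
does not cover off-policy data or episodic fixed-horizon sampling. The optimal
logarithmic factor on $h_Q$ also remains open.

\appendix

\section{Common finite-iteration ingredients}\label{app:common}
Throughout the appendices, $\alpha\ell\le1/100$, and $\lesssim$ hides universal
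constants. Note that $\ell\ge1$ and $\alpha_y\in[\alpha/2,\alpha]$.

\subsection{The recursion in reverse time}
This subsection follows \citet{peng2026} and \citet{kaya2026}. In the Markovian cases
we assume $S_0\sim\mu$ until the proof of Theorem~\ref{thm:main}. Put
$Y_n:=y_{T-n}$ and $X_n:=Y_n^-$ for $1\le n\le T$. Put $X_0:=S_T$ in the Markovian
cases, and fix $X_0$ arbitrarily in case (I). With
$\mathcal G_n:=\sigma(X_0,Y_1,\dots,Y_n)$, Bayes' rule gives
\begin{equation}\label{eq:rev}
\PP(Y_{n+1}=y\mid\mathcal G_n)=
\begin{cases}\rho(y^-)q(y)&\text{in case (I)},\\
\mu(y^-)q(y)\one\{y^+=X_n\}/\mu(X_n)&\text{in cases (M) and (B)}.\end{cases}
\end{equation}
We continue the process for all $n$ by this rule, and write $\PP_x$ for its law given
$X_0=x$. The chain $(X_n)$ is irreducible with stationary law $\nu$. Let
$\tau_i:=\min\{n\ge1:X_n=i\}$. Under $\PP_i$, the expected number of visits to $x$ at
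times $0,\dots,\tau_i-1$ is $\nu(x)/\nu(i)$. Among $Y_1,\dots,Y_{\tau_i}$, only the
last starts at $i$. Hence
\begin{equation}\label{eq:kac}
\E_i\tau_i=1/\nu(i),\qquad\PP_i(Y_{\tau_i}=y)=q(y)\quad\text{for }y^-=i .
\end{equation}

Fix a state $j$. Define maps $\Upsilon_n^i:\Hs_i\to\Hs_j$ and numbers $p_n(i)$ by
$\Upsilon_0^i:=\one\{i=j\}I$, $p_0(i):=\one\{i=j\}$, and, with $y=Y_{n+1}$,
\begin{equation}\label{eq:weights}
\begin{aligned}
\Upsilon_{n+1}^i&:=\Upsilon_n^i+\alpha_y\Upsilon_n^{y^-}\bigl(\one\{i=y^+\}L_y-\one\{i=y^-\}I\bigr),\\
p_{n+1}(i)&:=p_n(i)+\alpha_yp_n(y^-)\bigl(\beta\one\{i=y^+\}-\one\{i=y^-\}\bigr).
\end{aligned}
\end{equation}
By induction, $p_n\ge0$ and $\Upsilon_n^i$ has norm at most $p_n(i)$. Subtracting
$\bar U$ from \eqref{eq:rec} and unrolling from time $T$ gives
\begin{equation}\label{eq:split}
U_T(j)-\bar U(j)=\sum_i\Upsilon_T^i\bigl(U_0(i)-\bar U(i)\bigr)+\Xi_T,\qquad
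\Xi_n:=\sum_{k<n}\alpha_{Y_{k+1}}\Upsilon_k^{X_{k+1}}\bar\xi(Y_{k+1}).
\end{equation}
For a function $\varphi\ge0$ of samples, define the occupation sums
\[
A_n(\varphi):=\sum_{k<n}\alpha_{Y_{k+1}}p_k(X_{k+1})\varphi(Y_{k+1}),\qquad
A(\varphi):=\sup_nA_n(\varphi).
\]
Summing \eqref{eq:weights} over $i$ gives $\|p_n\|_1=\|p_0\|_1-(1-\beta)A_n(1)$. Thus
the mass $\|p_n\|_1$ is nonincreasing and $A(1)\le H$. A statement about $(p_n)$ holds
\emph{from any start} if it holds under every $\PP_x$ and for every probability vector
$p_0$.

\subsection{Concentration and resolvent bounds}
We use the Freedman inequality that follows from \citet[Theorem~3.4]{pinelis1994} by
stopping; see \citet[Appendix~E]{kaya2026}. If $(d_n)_{n<T}$ are Hilbert-valued
martingale differences with $|d_n|\le\varrho$, and $\Sigma$ is the sum of their
conditional second moments, then for $v>0$ and $t\ge1$,
\begin{equation}\label{eq:freedman}
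\PP\Bigl(\Bigl|\sum_{n<T}d_n\Bigr|\ge C(\sqrt{vt}+\varrho t),\ \Sigma\le v\Bigr)\le2e^{-t}.
\end{equation}

\begin{lemma}[Mixtures]\label{lem:mix}
For each $i$, let $W_{n+1}(i)$ be $\mathcal G_{n+1}$-measurable with
$\E[e^{W_{n+1}(i)}\mid\mathcal G_n]\le1$. From any start, with probability at least
$1-e^{-t}$, we have $\sum_{n<N}\sum_ip_n(i)W_{n+1}(i)\le t$ for all $N$.
\end{lemma}
\begin{proof}
By convexity, $\exp(\sum_ip_n(i)W_{n+1}(i))\le1-\|p_n\|_1+\sum_ip_n(i)e^{W_{n+1}(i)}$.
The exponential of the double sum is thus a supermartingale, and Ville's maximal
inequality applies.
\end{proof}

\begin{lemma}[Resolvents]\label{lem:res}
We have $\|(I-\beta Q)^{-1}\sigma^2\|\le2V$, and likewise for the model $\bar q$. For
every $\varphi\ge0$,
\[
\|(I-\beta\bar Q)^{-1}\bar q\varphi\|\le2\|(I-\beta Q)^{-1}q\varphi\|.
\]
\end{lemma}
\begin{proof}
With $v:=(I-\beta^2Q)^{-1}\sigma^2$, we have
$(I-\beta Q)^{-1}\sigma^2=v+\beta(1-\beta)(I-\beta Q)^{-1}Qv\le2V$. The second claim
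needs proof only in case (M). Let $f=\bar q\varphi+\beta\bar Qf$ and
$\lambda(s):=Q(s,s)$. Multiplying by $1-\alpha\lambda$ gives
\[
f-\beta Qf=(1-\alpha\lambda)\bar q\varphi+\alpha(1-\beta)\lambda f
\le q\varphi+\alpha(1-\beta)\|f\|.
\]
Hence $\|f\|\le\|(I-\beta Q)^{-1}q\varphi\|+\alpha\|f\|$.
\end{proof}

\section{The chain of accepted samples}\label{app:edge}

\subsection{Invariance of the flow}
For samples $y$ with $y^-=i$, define the probability laws
\begin{equation}\label{eq:r}
q'(y):=\frac{\alpha_yq(y)}{\sum_{z^-=i}\alpha_zq(z)},\qquad
r_{x,i}(y):=\alpha_y\PP_x(Y_{\tau_i}=y)+\bigl(1-\E_x\alpha_{Y_{\tau_i}}\bigr)q'(y).
\end{equation}
Define a Markov kernel on samples by $\sP(y,\cdot):=r_{y^-,y^+}$. One may read
$r_{x,i}$ as the law of the next sample accepted by a particle waiting at $i$ while the
reverse chain is at $x$. The proofs use only the formula \eqref{eq:r}. Put
$\theta:=3\alpha$.

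\begin{lemma}[Flow invariance]\label{lem:flow}
On samples starting at $i$, we have $r_{i,i}=q'$, $q'\le2\bar q$, and
$r_{x,i}\ge(1-\theta)\bar q$. In case \textup{(I)}, $r_{x,i}=\bar q$. In cases
\textup{(M)} and \textup{(B)}, $\bar Q$ has a stationary law $\bar\mu\ge\mu/2$, and
$m(y):=\bar\mu(y^-)\bar q(y)$ is invariant for $\sP$.
\end{lemma}
\begin{proof}
The identity $r_{i,i}=q'$ follows from \eqref{eq:kac}. Both $q'/q$ and $\bar q/q$ lie
in $[1-\alpha,(1-\alpha)^{-1}]$. Hence $q'\le2\bar q$ and
$r_{x,i}\ge(1-\alpha)q'\ge(1-\alpha)^3\bar q$. In case (I), $Y_{\tau_i}$ has law $q$
under every $\PP_x$, and $q'=q$.

In the Markovian cases, let $\alpha_1$ be the step size on moves, and put
$w:=(1-\alpha_1)\alpha/\alpha_1$. Then $w=1-\alpha$ in case (M) and $w=1$ in case (B).
Let $m_0(y):=\mu(y^-)q(y)$ on moves and $m_0(y):=w\mu(y^-)q(y)$ on loops. Fix $i$ and
put $\lambda:=Q(i,i)$. By stationarity, the moves entering $i$ and the moves leaving
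$i$ both have mass $\mu(i)(1-\lambda)$. So both marginals of $m_0$ equal
$\mu(i)(1-\lambda+w\lambda)$ at $i$, and the conditional law of $m_0$ given $y^-=i$ is
$\bar q$. Thus $m$ is the normalization of $m_0$, and $\bar\mu\ge(1-\alpha)\mu$.

It remains to show that $m_0\sP=m_0$. Under $\PP_x$ with $x\ne i$, the sample
$Y_{\tau_i}$ is a move, since $Y_{\tau_i}^+=X_{\tau_i-1}\ne i$. Hence
$r_{x,i}=\alpha_1\PP_x(Y_{\tau_i}=\cdot)+(1-\alpha_1)q'$. Fix $z$ with $z^-=i$.
Conditioning on $Y_1$ in \eqref{eq:kac} gives
\[
\sum_{\text{moves }y:\,y^+=i}\mu(y^-)q(y)\,\PP_{y^-}(Y_{\tau_i}=z)
=\mu(i)q(z)\one\{z\text{ is a move}\}.
\]
Since $\sP(y,\cdot)=q'$ for loops $y$ at $i$, it follows that
\[
(m_0\sP)(z)=\alpha_1\mu(i)q(z)\one\{z\text{ is a move}\}
+\mu(i)\bigl[(1-\lambda)(1-\alpha_1)+w\lambda\bigr]
\frac{\alpha_zq(z)}{\alpha_1(1-\lambda)+\alpha\lambda}.
\]
By the choice of $w$, the second term is $\mu(i)q(z)(1-\alpha_1)\alpha_z/\alpha_1$. The
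total is therefore $\mu(i)q(z)$ for a move and $w\mu(i)q(z)$ for a loop.
\end{proof}

Let $(Z_k)_{k\ge0}$ be the chain with kernel $\sP$, and write $\mathbf E_j$ when $Z_0$
is drawn from $\bar q$ at state $j$. For a real function $\chi$ of samples, put
\[
[\chi]_j:=\mathbf E_j\sum_{k\ge0}\beta^k\chi(Z_k),\qquad[\chi]_*:=\max_j[\chi]_j .
\]
Telescoping, the relation $Z_{k+1}^-=Z_k^+$, and the bound $r_{x,i}\ge\bar q/2$ give
\begin{equation}\label{eq:tele}
[f^--\beta f^+]_j=f(j),\qquad[\chi-\beta\sP\chi]_j=\bar q\chi(j),\qquad
[(\bar q\varphi)^-]_j\le2[\varphi]_j\quad(\varphi\ge0).
\end{equation}

\subsection{An entropy bound on the bias}
The next lemma is the step that removes the horizon. Its proof is a vector-valued form
of the classical combination of entropy dissipation with the variational formula for
entropy.

\begin{lemma}[Bias]\label{lem:entropy}
Let $\zeta(y)\in\Hs_{y^-}$ satisfy $\bar q\zeta=0$ and $\|\zeta\|\le B$, where $B>0$.
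Then, for every $j$,
\[
\Bigl|\mathbf E_j\sum_{k\ge0}L_{Z_0}\cdots L_{Z_{k-1}}\zeta(Z_k)\Bigr|
\le12\alpha\Bigl(\ell B+\frac{[|\zeta|^2]_*}{B}\Bigr).
\]
The same bound holds for $|[\zeta]_j|$ when $\zeta$ is real valued.
\end{lemma}
\begin{proof}
The real case is the special case $\Hs_s=\R$ and $L_y=\beta$, since $\sP$ does not
depend on the targets. In case (I), every term has mean zero. In the other cases,
Lemma~\ref{lem:flow} lets us write
\[
\sP(y,z)=(1-\theta)\bar q(z)\one\{z^-=y^+\}+\theta\sK(y,z),
\]
where $\sK$ is a Markov kernel supported on $\{z^-=y^+\}$. Both $\sP$ and the kernel
$\bar q(z)\one\{z^-=y^+\}$ preserve $m$, so $\sK$ does too. With
$u:=\bar q|\zeta|^2$, invariance and Jensen's inequality give, for every state $x$,
\begin{equation}\label{eq:K}
\sum_{y^+=x}m(y)\sK\zeta(y)=0,\qquad
\sum_{y^+=x}m(y)|\sK\zeta(y)|^2\le\bar\mu(x)u(x).
\end{equation}

\emph{Densities.} Fix a unit vector $v\in\Hs_j$, and define
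\[
f_k(y):=\frac{\mathbf E_j[L_{Z_k}^*\cdots L_{Z_0}^*v\,\one\{Z_k=y\}]}{\beta^{k+1}m(y)}\in\Hs_{y^+},
\qquad\bar f_k(x):=\sum_{y^+=x}\frac{m(y)}{\bar\mu(x)}f_k(y).
\]
Then $\bar\mu(x)|\bar f_k(x)|\le\mathbf E_j\one\{Z_k^+=x\}$, and
\begin{equation}\label{eq:fk}
f_{k+1}(z)=\beta^{-1}L_z^*\Bigl((1-\theta)\bar f_k(z^-)
+\theta\sum_y\frac{m(y)\sK(y,z)}{m(z)}f_k(y)\Bigr).
\end{equation}
The coefficients in the last sum add up to one. Let $\mathcal S$ be the inner product
of $v$ with the vector to be bounded. The term $k=0$ of that vector vanishes, and
$\sP\zeta=\theta\sK\zeta$. Using \eqref{eq:K}, we get
\begin{equation}\label{eq:S}
\mathcal S=\theta\sum_{k\ge0}\beta^{k+1}\sum_ym(y)
\bigl\langle f_k(y)-\bar f_k(y^+),\sK\zeta(y)\bigr\rangle .
\end{equation}

\emph{Dissipation.} Let $\Phi(f):=(1+|f|)\log(1+|f|)-|f|$. This function is
nonnegative, convex, and increasing in $|f|$. Put $I_k:=\sum_ym(y)\Phi(f_k(y))$ and
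$\bar I_k:=\sum_x\bar\mu(x)\Phi(\bar f_k(x))\le I_k$. Since $\beta^{-1}L_z^*$ is a
contraction, \eqref{eq:fk} and Jensen's inequality give
$I_{k+1}\le(1-\theta)\bar I_k+\theta I_k$. Also
$|f_0(y)|\le\one\{y^-=j\}/\bar\mu(j)$, so $I_0\le\log(1+1/\bar\mu(j))\le\ell$.
Therefore
\begin{equation}\label{eq:diss}
\sum_{k\ge0}(I_k-\bar I_k)\le\frac{I_0}{1-\theta}\le2\ell .
\end{equation}

\emph{Duality.} The convex conjugate of $\Phi$ is $\Phi^*(w)=e^{|w|}-1-|w|$, whose
Hessian is at most $e^{|w|}I$. For a vector $\bar f$, put $w_0:=\nabla\Phi(\bar f)$, so
that $e^{|w_0|}=1+|\bar f|$ and $\nabla\Phi^*(w_0)=\bar f$. For $|w|\le1$, Taylor's
formula and $\int_0^1(1-t)e^t\,dt\le1$ give
\[
\Phi^*(w_0+w)\le\Phi^*(w_0)+\langle\bar f,w\rangle+(1+|\bar f|)|w|^2 .
\]
Combine this with $\langle f,w_0+w\rangle\le\Phi(f)+\Phi^*(w_0+w)$ and
$\Phi^*(w_0)=\langle\bar f,w_0\rangle-\Phi(\bar f)$ to obtain
\[
\langle f-\bar f,w\rangle\le\Phi(f)-\Phi(\bar f)
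-\langle\nabla\Phi(\bar f),f-\bar f\rangle+(1+|\bar f|)|w|^2 .
\]
Take $f=f_k(y)$, $\bar f=\bar f_k(y^+)$, and $w=\sK\zeta(y)/B$, and average under $m$.
The gradient term averages to zero. By \eqref{eq:K}, the inner sum in \eqref{eq:S} is
at most
\[
B(I_k-\bar I_k)+B^{-1}\Bigl(\sum_x\bar\mu(x)u(x)+\mathbf E_ju(Z_k^+)\Bigr).
\]
Invariance of $m$ gives
$H\sum_x\bar\mu(x)u(x)=\sum_i\bar\mu(i)[|\zeta|^2]_i\le[|\zeta|^2]_*$. By
\eqref{eq:tele}, $\sum_k\beta^{k+1}\mathbf E_ju(Z_k^+)\le[u^-]_j\le2[|\zeta|^2]_*$.
With \eqref{eq:diss}, we conclude that
$\mathcal S\le\theta(2\ell B+3[|\zeta|^2]_*/B)$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
Let $\varphi\ge0$ and $M:=\|(I-\beta\bar Q)^{-1}\bar q\varphi\|$. Then
$[\varphi]_*\le2M+72\alpha\ell\|\varphi\|$.
\end{lemma}
\begin{proof}
Assume $\varphi\ne0$. Put $f:=(I-\beta\bar Q)^{-1}\bar q\varphi$,
$\zeta:=\varphi+\beta f^+-f^-$, and $B:=\|\varphi\|+M$. Then $\bar q\zeta=0$ and
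$|\zeta|\le B$. Let $\epsilon:=12\alpha(\ell B+[\zeta^2]_*/B)$.
Lemma~\ref{lem:entropy}, applied to $\zeta$ and to $\zeta f^-/B$, gives
$|[\zeta]_j|\le\epsilon$ and $|[\zeta f^-]_j|\le B\epsilon$. By \eqref{eq:tele},
$[\varphi]_j=f(j)+[\zeta]_j\le M+\epsilon$. Next,
$(\zeta+f^-)^2=(\varphi+\beta f^+)^2\le2B\varphi+\beta(f^+)^2$, so
\[
\zeta^2\le2B\varphi-2\zeta f^-+\beta(f^+)^2-(f^-)^2 .
\]
By \eqref{eq:tele} again, $[\zeta^2]_*\le2B(M+\epsilon)+2B\epsilon$. Thus
$\epsilon\le12\alpha(\ell B+2M)+48\alpha\epsilon$. As $48\alpha\le1/2$ and
$M\le\ell B$, we get $\epsilon\le72\alpha\ell B\le M+72\alpha\ell\|\varphi\|$.
\end{proof}

\subsection{The corrected noise}
Let $G(y)\in\Hs_{y^-}$ be the unique solution of $G(y)=\bar\xi(y)+L_y\sP G(y)$. Put
\[
F(i,x):=r_{x,i}G,\qquad G^\circ:=G-(q'G)^-,\qquad
B_0:=\Bigl(\bar b^2+\frac{\bar V}{\alpha\ell}\Bigr)^{1/2}.
\]
We assume $B_0>0$, since otherwise there is no noise.

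\begin{lemma}[Corrected noise]\label{lem:corr}
We have $\max_{i,x}|F(i,x)|\lesssim\alpha\ell B_0$, $\|G^\circ\|\le4B_0$, and
$[|G^\circ|^2]_*\lesssim\alpha\ell B_0^2$.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:res} and~\ref{lem:comp} give
$[|\bar\xi|^2]_*\le4\bar V+72\alpha\ell\bar b^2\le72\alpha\ell B_0^2$. Put
$\bar G:=\bar qG$ and $g:=G-\bar G^-$. Then $\bar G(j)$ is the vector of
Lemma~\ref{lem:entropy} with $\zeta=\bar\xi$. The real function
$\langle\bar G^-,\bar\xi\rangle$ is also centered, and its absolute value is at most
$\|\bar G\||\bar\xi|$. That lemma therefore gives
\begin{equation}\label{eq:Gbar}
\|\bar G\|\le21\alpha\ell B_0\le B_0/4,\qquad
|[\langle\bar G^-,\bar\xi\rangle]_j|\le21\alpha\ell B_0\|\bar G\|\le6\alpha\ell B_0^2 .
\end{equation}
Since $\bar qg=0$ and $r_{x,i}-(1-\theta)\bar q$ is a nonnegative measure of mass
$\theta$,
\begin{equation}\label{eq:rg}
|r_{x,i}g|\le\theta\|g\|,\qquad|r_{x,i}g|^2\le\theta\,r_{x,i}|g|^2 .
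\end{equation}
The equation for $G$ now gives $\|g\|\le\bar b+2\|\bar G\|+\theta\|g\|$, so
$\|g\|\le2B_0$. The first two claims follow from $F(i,x)=\bar G(i)+r_{x,i}g$ and
$G^\circ=g-(q'g)^-$.

For the third, \eqref{eq:rg} gives
$\sP|G|^2-|\sP G|^2=\sP|g|^2-|\sP g|^2\ge\frac12\sP|g|^2$. Moreover,
$\beta|\sP G|^2\ge|G-\bar\xi|^2\ge|G|^2-2\langle G,\bar\xi\rangle$. Hence
\[
\tfrac12\beta\sP|g|^2\le\beta\sP|G|^2-|G|^2+2\langle G,\bar\xi\rangle .
\]
Apply $[\,\cdot\,]_j$, and use \eqref{eq:tele} and $\bar q|g|^2\le\bar q|G|^2$. This
yields
\[
[|g|^2]_j\le4[\langle G,\bar\xi\rangle]_j
\le\tfrac12[|g|^2]_j+8[|\bar\xi|^2]_j+4[\langle\bar G^-,\bar\xi\rangle]_j ,
\]
so $[|g|^2]_*\lesssim\alpha\ell B_0^2$ by \eqref{eq:Gbar}. Finally, $q'\le2\bar q$ gives
$|G^\circ|^2\le2|g|^2+4(\bar q|g|^2)^-$, and \eqref{eq:tele} gives
$[|G^\circ|^2]_*\le10[|g|^2]_*$.
\end{proof}

\section{Analysis of the discounted recursions}\label{app:analysis}

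\subsection{Occupation sums}
Let $\chi$ be a function of samples, with real values or with $\chi(y)\in\Hs_{y^-}$.
Put $\chi^\circ:=\chi-(q'\chi)^-$ and
\[
\Psi_i(x):=\E_x\bigl[\alpha_{Y_{\tau_i}}\chi^\circ(Y_{\tau_i})\bigr],\qquad
\Psi_i^*(y):=\one\{y^-=i\}\alpha_y\chi^\circ(y)+\Psi_i(y^-).
\]
This is a form of the anchored Poisson solution of \citet{peng2026}. By
\eqref{eq:kac}, \eqref{eq:r}, and conditioning on $Y_1$, respectively,
\begin{equation}\label{eq:psi}
\Psi_i(i)=0,\qquad r_{x,i}\chi=q'\chi(i)+\Psi_i(x),\qquad\E_x\Psi_i^*(Y_1)=\Psi_i(x).
\end{equation}

\begin{lemma}[Occupation sums]\label{lem:occ}
Let $\varphi\ge0$ and $t\ge0$. From any start, with probability at least $1-e^{-t}$,
\[
A(\varphi)\le2[\varphi]_*+4\alpha(3+t)\bigl(\|\varphi\|+[\varphi]_*\bigr).
\]
\end{lemma}
\begin{proof}
Assume $\varphi\ne0$. Let $\Gamma:=(I-\beta\sP)^{-1}\varphi$ and $B:=\|\Gamma\|$. Since
$\bar q\Gamma(i)=[\varphi]_i$, Lemma~\ref{lem:flow} gives
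$r_{x,i}\Gamma\le[\varphi]_*+\theta B$. Hence $B\le2(\|\varphi\|+[\varphi]_*)$. Use
\eqref{eq:psi} with $\chi:=1+\Gamma/B\in[1,2]$, put $c_i:=q'\chi(i)\in[1,2]$, and define
\[
\Omega(i,x):=\log c_i+\alpha\log\Bigl(1+\frac{\Psi_i(x)}{\alpha c_i}\Bigr).
\]
Both $1+\Psi_i/(\alpha c_i)$ and $1+\Psi_i^*/(\alpha c_i)$ are averages of the numbers
$1+(\alpha_y/\alpha)(\chi(y)/c_i-1)\ge1/c_i$. So $\Omega$ is well defined and
nonnegative. We will repeatedly use
\begin{equation}\label{eq:conc}
s\log(1+z)\le\log(1+sz)\qquad(0\le s\le1,\ z>-1).
\end{equation}
With $s=\alpha$, it gives $\Omega(i,x)\le\log r_{x,i}\chi=\log(1+r_{x,i}\Gamma/B)$.
With $s=\beta$, and since the logarithm has slope at least $1/2$ on $[1,2]$, it then
gives
\begin{equation}\label{eq:super}
\beta\Omega(y^+,y^-)+\frac{\varphi(y)}{2B}
\le\log\Bigl(1+\frac{\beta\sP\Gamma(y)}B\Bigr)+\frac{\varphi(y)}{2B}\le\log\chi(y).
\end{equation}
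Let $N_n:=A_n(\varphi)/(2B)+\sum_ip_n(i)\Omega(i,X_n)$, and write $y=Y_{n+1}$ and
$u=y^-$. By \eqref{eq:weights}, \eqref{eq:super}, and $\Omega(u,u)=\log c_u$,
\[
N_{n+1}\le\frac{A_n(\varphi)}{2B}+\sum_{i\ne u}p_n(i)\Omega(i,u)
+p_n(u)\Bigl(\log c_u+\alpha_y\log\frac{\chi(y)}{c_u}\Bigr).
\]
By \eqref{eq:conc} with $s=\alpha_y/\alpha$, we have
$\alpha_y\log(\chi(y)/c_u)\le\alpha\log(1+\Psi_u^*(y)/(\alpha c_u))$. Therefore
\[
N_{n+1}-N_n\le\alpha\sum_ip_n(i)
\log\frac{\alpha c_i+\Psi_i^*(Y_{n+1})}{\alpha c_i+\Psi_i(X_n)} .
\]
Each ratio has conditional mean one by \eqref{eq:psi}. By Lemma~\ref{lem:mix}, with
probability at least $1-e^{-t}$,
$A(\varphi)/(2B)\le N_0+\alpha t\le[\varphi]_*/B+\theta+\alpha t$. This implies the
claim.
\end{proof}

\subsection{The noise}
\begin{proposition}[Noise]\label{prop:noise}
Under every $\PP_x$, with probability at least $1-4e^{-2\ell}$, we have
$|\Xi_T|\lesssim\alpha\ell B_0\le\sqrt{\alpha\ell\bar V}+\alpha\ell\bar b$.
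\end{proposition}
\begin{proof}
Use \eqref{eq:psi} with $\chi=G$. By Lemma~\ref{lem:corr}, $|\Psi_i|$ and $|\Psi_i^*|$
are at most $\varrho:=4\alpha B_0$. Let $M_n:=\Xi_n+\sum_i\Upsilon_n^iF(i,X_n)$, and
write $y=Y_{n+1}$ and $u=y^-$. Since $\bar\xi(y)+L_yF(y^+,u)-F(u,u)=G^\circ(y)$,
\eqref{eq:weights} gives
\[
M_{n+1}-M_n=\alpha_y\Upsilon_n^uG^\circ(y)+\sum_i\Upsilon_n^i\bigl(F(i,u)-F(i,X_n)\bigr)
=\sum_i\Upsilon_n^i\bigl(\Psi_i^*(y)-\Psi_i(X_n)\bigr).
\]
Thus $M$ is a martingale with increments of norm at most $2\varrho$. Put
$v_i(x):=\E_x|\Psi_i^*(Y_1)-\Psi_i(x)|^2$. By the Cauchy--Schwarz inequality, the
conditional second moments of the increments sum to at most
$\Sigma:=\sum_{n<T}\sum_ip_n(i)v_i(X_n)$.

To bound $\Sigma$, let $E_{n,i}:=|\Psi_i^*(Y_{n+1})|^2-|\Psi_i(X_n)|^2$. Then
$|E_{n,i}|\le\varrho^2$. Given $\mathcal G_n$, its mean is $v_i(X_n)$ and its second
moment is at most $4\varrho^2v_i(X_n)$. The inequality $e^{-z}\le1-z+z^2$ for
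$|z|\le1$ shows that
\[
\E\Bigl[\exp\Bigl(\frac{v_i(X_n)/2-E_{n,i}}{8\varrho^2}\Bigr)\Bigm|\mathcal G_n\Bigr]\le1 .
\]
By Lemma~\ref{lem:mix},
$\Sigma\le2\sum_{n<T}\sum_ip_n(i)E_{n,i}+32\varrho^2\ell$ outside an event of
probability $e^{-2\ell}$. Since $\Psi_u(u)=0$ and $p_n(i)\le p_{n+1}(i)$ for $i\ne u$,
\[
\sum_ip_n(i)|\Psi_i^*(y)|^2\le\alpha\alpha_yp_n(u)|G^\circ(y)|^2
+\sum_ip_{n+1}(i)|\Psi_i(X_{n+1})|^2 .
\]
Telescoping gives $\sum_{n<T}\sum_ip_n(i)E_{n,i}\le\alpha A(|G^\circ|^2)+\varrho^2$. By
Lemmas~\ref{lem:corr} and~\ref{lem:occ}, $A(|G^\circ|^2)\lesssim\alpha\ell B_0^2$
outside a second event of probability $e^{-2\ell}$. Off these two events,
$\Sigma\lesssim\alpha^2\ell B_0^2$. Now \eqref{eq:freedman} with $t=2\ell$ gives
$|M_T-M_0|\lesssim\alpha\ell B_0$ with probability at least $1-4e^{-2\ell}$. Finally,
$|\Xi_T|\le|M_T-M_0|+2\max_{i,x}|F(i,x)|$, and Lemma~\ref{lem:corr} bounds the last
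term.
\end{proof}

\subsection{Forgetting the initial error}
\begin{proposition}[Forgetting]\label{prop:forget}
If \eqref{eq:cond} holds with $C$ large enough, then from any start,
$\|p_T\|_1\le2^{-K}$ with probability at least $1-e^{-2\ell}$.
\end{proposition}
\begin{proof}
Let $h_i(x):=\E_x\tau_i$ and $h:=\max_{i,x}h_i(x)$, so that
$1\le h\le h_Q+1/\nu_{\min}$. Put $\varphi(y):=h_{y^+}(y^-)$.

\emph{Step 1: $[\varphi]_*\lesssim H/\nu_{\min}+h$.} In case (I) this is clear, because
$\varphi\le1/\rho_{\min}$. Otherwise we use the hitting-time compensation of
\citet{peng2026}. Let $\mathsf Z:=(I-Q+\one\mu^{\mathsf T})^{-1}$ and
$\kappa(i):=\mathsf Z(i,i)/\mu(i)$. The fundamental matrix of $\hat Q$ has $(x,i)$ entry
$\mu(i)\mathsf Z(i,x)/\mu(x)$. The mean first passage formula \citep{kemeny1960}
therefore reads
\[
h_i(x)=\kappa(i)+\frac{\one\{i=x\}-\mathsf Z(i,x)}{\mu(x)} .
\]
Since $\mathsf Z\one=\one$, we get $\kappa(i)=\sum_x\mu(x)h_i(x)\in[0,h]$. Since
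$Q\mathsf Z=\mathsf Z-I+\one\mu^{\mathsf T}$, we get
$q\varphi\le(Q-I)\kappa+2/\mu_{\min}$. Also
$(I-\beta Q)^{-1}(Q-I)\kappa=-\kappa+(1-\beta)(I-\beta Q)^{-1}Q\kappa\le h$.
Lemmas~\ref{lem:res} and~\ref{lem:comp} complete this step.

\emph{Step 2: the cumulative mass $\mathcal M:=\sum_{n\ge0}\|p_n\|_1$.} Let
$\omega_i(x):=\log(1+h_i(x)/h)$. We have
$h_i(x)=1+\E_x[\one\{X_1\ne i\}h_i(X_1)]$, and
$e^{1/(3h)}(1+z/h)\le1+(1+z)/h$ for $0\le z\le h$. Hence Lemma~\ref{lem:mix} applies to
\[
W_{n+1}(i):=\frac1{3h}+\one\{X_{n+1}\ne i\}\omega_i(X_{n+1})-\omega_i(X_n).
\]
Put $O_n:=\sum_ip_n(i)\omega_i(X_n)\in[0,1]$. With $y=Y_{n+1}$ and $u=y^-$,
\eqref{eq:weights} gives
\[
\sum_ip_n(i)W_{n+1}(i)=\frac{\|p_n\|_1}{3h}+O_{n+1}-O_n
-p_n(u)\bigl((1-\alpha_y)\omega_u(u)+\alpha_y\beta\omega_{y^+}(u)\bigr).
\]
Here $\omega_u(u)\le1/(h\nu_{\min})$ and $\omega_{y^+}(u)\le\varphi(y)/h$. Moreover,
$\sum_np_n(X_{n+1})\le2A(1)/\alpha\le2H/\alpha$. So, with probability at least
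$1-e^{-t}$,
\[
\mathcal M\le3h(1+t)+\frac{6H}{\alpha\nu_{\min}}+3A(\varphi).
\]
By Step 1 and Lemma~\ref{lem:occ}, $\PP(\mathcal M>a_1+a_2t)\le2e^{-t}$ for all
$t\ge0$, with deterministic
\[
a_1\lesssim\frac H{\alpha\nu_{\min}}+h,\qquad a_2\lesssim\frac{\alpha H}{\nu_{\min}}+h .
\]
Integrating the tail gives $\E\exp((\mathcal M-a_1)/(2a_2))\le3$ from any start.

\emph{Step 3: successive halvings.} The mass is always positive, since $\alpha<1$. Let
$n_0:=0$, and let $n_{k+1}$ be the first $n>n_k$ with
$\|p_n\|_1\le\|p_{n_k}\|_1/2$. Then $n_{k+1}-n_k$ is at most twice the cumulative mass
of the process restarted from $(p_{n_k}/\|p_{n_k}\|_1,X_{n_k})$. By linearity of
\eqref{eq:weights} and the strong Markov property,
$\E\exp((n_K-2Ka_1)/(4a_2))\le3^K$. Hence, with probability at least $1-e^{-2\ell}$,
\[
n_K\le2Ka_1+4a_2(K\log3+2\ell)\lesssim\frac{KH}{\alpha\nu_{\min}}+(K+\ell)h_Q ,
\]
where the last step uses $K+\ell\le2K/\alpha$ and $h\le h_Q+1/\nu_{\min}$.
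\end{proof}

\subsection{Main result}
\begin{lemma}[Effect of thinning]\label{lem:thin}
In case \textup{(M)}, put $\Lambda:=4\alpha\sqrt{HV}$. Then $\|\bar U-U^*\|\le\Lambda$,
$\bar b\le b+2\Lambda$, and $\bar V\le8V+4\Lambda^2$.
\end{lemma}
\begin{proof}
Write $\mathcal R:=(I-\beta\bar Q)^{-1}$, $\Delta:=\bar U-U^*$, and
$(L\Delta)(y):=L_y\Delta(y^+)$. Since $q\xi=0$, \eqref{eq:thin} gives
$|\bar q\xi|\le2\alpha\sigma$. By Lemma~\ref{lem:res}, both $\mathcal R\sigma^2$ and
$\mathcal R\bar q|\xi|^2$ are at most $4V$. The rows of $\mathcal R$ sum to $H$, so the
Cauchy--Schwarz inequality gives $\mathcal R|\bar q\xi|\le\Lambda$. The fixed-point
equations give $\Delta=\bar q\xi+\bar q(L\Delta)$, and hence
$|\Delta|\le\mathcal R|\bar q\xi|\le\Lambda$. The bound on $\bar b$ follows from
$\bar\xi=\xi+L\Delta-\Delta^-$. Finally, $\bar q|\bar\xi|^2$ is the variance of
$\xi+L\Delta$ under $\bar q$, so
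\[
\bar q|\bar\xi|^2\le2\bar q|\xi|^2+2\bigl(\bar q|L\Delta|^2-|\Delta-\bar q\xi|^2\bigr)
\le2\bar q|\xi|^2+2\bigl(\beta\bar Q|\Delta|^2-|\Delta|^2\bigr)+4\Lambda|\bar q\xi| .
\]
Applying $\mathcal R$ gives $\bar V\le\|\mathcal R\bar q|\bar\xi|^2\|\le8V+4\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first term of \eqref{eq:split} has norm at most $\|p_T\|_1\|U_0-\bar U\|$. By
Propositions~\ref{prop:noise} and~\ref{prop:forget} and a union bound over $j$,
\eqref{eq:main} fails with probability at most $5|\X|e^{-2\ell}$. In case (I), this is
at most $\delta$. In the Markovian cases, this bound holds for $S_0\sim\mu$. Under any
other initial law, the trajectory has density at most $1/\mu_{\min}$ with respect to
the stationary one. As $|\X|\le1/\mu_{\min}$, the failure probability is then at most
$5e^{-2\ell}/\mu_{\min}^2\le\delta$. Inequality \eqref{eq:mainM} follows from
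\eqref{eq:main}, Lemma~\ref{lem:thin}, and $\alpha\ell\le1$.
\end{proof}

\section{Consequences for CTD and MTD}\label{app:cons}
Let $\tilde U_t$ be the recursion \eqref{eq:rec} with the unprojected targets
$\tilde T_y$, run on the same samples and step sizes from $\tilde U_0:=\psi(\eta_0)$.
Each $\tilde U_t(s)$ embeds a probability law on $\mathcal B$. The next lemma applies
the Pythagorean argument of \citet{rowland2018} along each sample path.

\begin{lemma}[Pathwise projection error]\label{lem:proj}
For every $t$, $\|U_t-\tilde U_t\|^2\le h_\Theta/(1-\beta^2)$.
\end{lemma}
\begin{proof}
The distance to an affine subspace is convex, so
$|\tilde U_t(s)-\Pi_s\tilde U_t(s)|^2\le h_\Theta$. Put
$x_t:=\max_s|U_t(s)-\Pi_s\tilde U_t(s)|^2$, so that $x_0=0$. By orthogonality,
$\|U_t-\tilde U_t\|^2\le x_t+h_\Theta$. Since $\Pi_s$ is affine and nonexpansive, the
updated block $s$ satisfies
\[
|U_{t+1}(s)-\Pi_s\tilde U_{t+1}(s)|^2\le(1-\alpha_y)x_t+\alpha_y\beta^2(x_t+h_\Theta).
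\]
By induction, $x_t\le\beta^2h_\Theta/(1-\beta^2)$.
\end{proof}

\begin{lemma}[The thinned return law]\label{lem:return}
For the targets $\tilde T_y$, we have $\bar b\le D$ and $\bar V\le D^2$. In case
\textup{(M)}, $\|\bar U-\psi(\eta^\pi)\|\le\alpha^{c/2}D$. In the other cases,
$\bar U=\psi(\eta^\pi)$.
\end{lemma}
\begin{proof}
The fixed point $\bar U(s)$ embeds the law of the return $\bar{\mathsf G}_s$ of the
model $\bar q$. This law and its sampled targets are probability laws on $\mathcal B$,
so $\bar b\le D$. Let $v(s):=\E|\psi(\bar{\mathsf G}_s)-\bar U(s)|^2\le D^2$.
Conditioning on the first sample gives $v=\bar q|\bar\xi|^2+\beta^2\bar Qv$, so
$\bar V=\|v\|\le D^2$.

In case (M), run a $q$-trajectory from $s$ with return $\mathsf G_s$. Draw independent
Bernoulli$(\alpha)$ variables $\iota_k$, and delete sample $k$ if it is a loop and
$\iota_k=1$. What remains is a $\bar q$-trajectory, whose return we take as
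$\bar{\mathsf G}_s$. Deleting the $k$th term $R_k$ of a reward sequence changes its
discounted sum by $\gamma^k((1-\gamma)\mathsf G'-R_k)$, where
$\mathsf G'\in\mathcal B$ is the return from time $k+1$. Each coordinate thus changes
by at most $\gamma^k$. Perform the deletions before time $n$ from the last to the
first, and let $n\to\infty$. Every coordinate of $\mathsf G_s-\bar{\mathsf G}_s$ is then
bounded in absolute value by $\mathsf N:=\sum_k\gamma^k\iota_k$, and
$\E\mathsf N=\alpha\bar H$. Shift invariance and homogeneity give
$|\psi(\mathsf G_s)-\psi(\bar{\mathsf G}_s)|\le D(\mathsf N/\bar H)^{c/2}$. Since
$c\le2$, Jensen's inequality bounds the expectation by $D\alpha^{c/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
By Lemma~\ref{lem:proj}, it suffices to make $e_T:=\|\tilde U_T-\psi(\eta^\pi)\|$ at
most $\varepsilon/2$. Note that $e_0\le D$. Apply Theorem~\ref{thm:main} to
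$\tilde U$, and use Lemma~\ref{lem:return}. In case (M), $c\ge1$ gives
$\alpha^{c/2}\le\sqrt{\alpha\ell}$. So there is a universal $C_1\ge10$ such that, under
\eqref{eq:cond} and with probability at least $1-\delta$,
\begin{equation}\label{eq:stage}
e_T\le2^{-K}e_0+C_1D\sqrt{\alpha\ell}.
\end{equation}
The first claim follows with $K:=J$ and $\alpha:=\varepsilon^2/(16C_1^2D^2\ell)$.

For the second, we use the standard device of geometrically growing stages
\citep[e.g.,][]{hazan2014}. Run stages $k=J-1,\dots,0$ in this order, each continuing
from the last iterate of the one before. Put $\varepsilon_k:=2^{k-1}\varepsilon$,
$\delta_k:=2^{-k-1}\delta$, and $\ell_k:=\ell+(k+1)\log2$. With $C$ from
Theorem~\ref{thm:main}, stage $k$ has step size and length
\[
\alpha_{(k)}:=\frac{\varepsilon_k^2}{4C_1^2D^2\ell_k},\qquad
T_k:=\Bigl\lceil C\Bigl(\frac{2H}{\alpha_{(k)}\nu_{\min}}+(2+\ell_k)h_Q\Bigr)\Bigr\rceil .
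\]
For $k<J$ we have $\varepsilon_k\le2D$, so $\alpha_{(k)}\ell_k\le1/100$. The initial
error is at most $D\le\varepsilon_J$. Suppose that stage $k$ starts with error at most
$\varepsilon_{k+1}$. Given the past, \eqref{eq:stage} with $K=2$ shows that it ends with
error at most $\varepsilon_{k+1}/4+\varepsilon_k/2=\varepsilon_k$, except with
probability $\delta_k$. As $\sum_k\delta_k\le\delta$, the final error is at most
$\varepsilon/2$ with probability at least $1-\delta$. The bounds
$\sum_k4^{-k}\ell_k\lesssim\ell$ and $\sum_{k<J}\ell_k\le J(\ell+J)$ give
\eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loop}]
Take two states, one action, and all transition probabilities equal to $1/2$. Let
$\Hs_s:=\mathbb C$, viewed as a real Hilbert space, and put
$\omega:=\sqrt{(1-\beta)(3\beta-1)}$. Define $T_yU:=1-\beta+L_yU$, where
$L_y:=2\beta-1+\mathrm i\omega$ on loops and $L_y:=2\beta-1-\mathrm i\omega$ on moves.
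Then $|L_y|=\beta$, $U^*=1/2$, $\xi=\pm\mathrm i\omega/2$, and
$V=(3\beta-1)/(4+4\beta)\in[1/8,1/4]$. Under $\bar q$, a loop has probability
$(1-\alpha)/(2-\alpha)$. Hence
\[
\bar U=\frac1{2+\mathrm iz},\qquad
z:=\frac{\alpha\omega H}{2-\alpha}\in\bigl[\tfrac12\alpha\sqrt H,\,2\bigr],\qquad
|\bar U-U^*|=\frac z{2\sqrt{4+z^2}}\ge\frac{\alpha\sqrt H}{12}.
\]
Lemma~\ref{lem:thin} gives $\bar b,\bar V\lesssim1$. Choose $K$ with
$2^{-K}\|U_0-\bar U\|\le\sqrt{\alpha\ell}$, and combine \eqref{eq:main} with the
triangle inequality.
\end{proof}

\end{document}
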